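# The Information Cost of Adversarially Robust Sufficient Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

A sufficient statistic supports optimal decisions about a label under every loss, and it can be very small. This fact underlies the information bottleneck (IB), which has been proposed as a route to adversarial robustness. We ask how much information a representation must keep to come within $\delta$ of the optimal *adversarial* risk for every loss with values in $[0,1]$. For a fixed number $K$ of classes, $O(\log(1/\delta))$ nats suffice if there is no attacker or if $K=2$. We prove that for every fixed $K\ge3$ and $\ell_p$ attacks with $1<p\le\infty$, the worst-case cost over distributions and dimensions is $\exp(\Theta(\delta^{-(K-1)/2}))$ nats. The lower bound holds for arbitrary stochastic encoders, on distributions whose ordinary minimal sufficient statistic is the label itself. We also prove an exponential bound for the 0–1 loss. Under $\ell_\infty$ attacks and for large $K$, an encoder shared by all three-way groupings of the labels can need $e^{\Omega(K)}$ nats at a tolerance of order $1/\log^3K$.

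## 1. Introduction

A representation $T$ of an input $X$ is sufficient for a label $Y$ if nothing is lost, under any loss function, by deciding from $T$ instead of $X$. With $K$ classes, the posterior probabilities form such a representation in every input dimension. A few numbers therefore replace the input for all later decisions about $Y$. The IB principle (Tishby et al., 2000) seeks summaries of this kind by penalizing $I(X;T)$.

Several works propose that the same principle explains adversarial robustness. Alemi et al. (2016) reported that models trained with IB resist attacks. The starting point of this paper is Anonymous (n.d.), who argue, under an assumption linking entropy and error, that adversarial examples exist only when the representation is not a minimal sufficient statistic. They recommend combining IB with adversarial training, and they study classifiers that share one encoder.

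This program needs a robust counterpart of the classical fact above. Is there always a small representation from which all decisions about $Y$ can be made nearly as robustly as from $X$? For two classes there is, by results going back to Huber & Strassen (1973). We show that with three classes there need not be, and we determine the worst-case cost up to the constant in the exponent.

The paper makes three contributions. (1) For fixed $K\ge3$ and $\ell_p$ attacks with $1<p\le\infty$, we prove that robust sufficiency at tolerance $\delta$ costs $\exp(\Theta(\delta^{-(K-1)/2}))$ nats in the worst case over distributions and dimensions. Adding a third class thus raises the cost from $O(\log(1/\delta))$ to $e^{\Theta(1/\delta)}$. (2) The lower bound is additive: on one distribution, each of exponentially many tasks has a separate information cost. On that distribution, every minimal sufficient statistic is suboptimal for almost all of these tasks. (3) For $\ell_\infty$ attacks, large $K$ and tolerance of order $1/\log^3K$, we prove a cost of $e^{\Theta(K)}$ for tasks that only merge the labels into three groups and use the 0–1 loss.

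## 2. Related Work

Information-theoretic accounts of adversarial examples include Wang et al. (2018) and Anonymous (n.d.), who attribute them to redundant features. Pensia et al. (2020) add a Fisher information penalty to IB. Zhu et al. (2020) use Fano's inequality to show that robust classification needs enough worst-case mutual information; the amount their bound requires is at most $\log K$. Korshunova et al. (2021) found empirically that the robustness of IB models had been overestimated. Nakkiran (2019) and Bubeck & Sellke (2021) show that robustness can require complex models. Our lower bounds allow models of any complexity and concern the information kept about a single input.

The closest positive results are for two classes. Huber & Strassen (1973) construct one statistic that yields minimax tests at all thresholds. In adversarial classification, Frank & Niles-Weed (2023) construct a single score from which minimizers of a broad class of surrogate risks are obtained; see also Li & Telgarsky (2023). With more hypotheses, the least favorable distributions behind these results need not exist (Fauß et al., 2021). That failure leaves open whether some other small statistic works. For one multiclass loss at a time, the optimal risk is described by multimarginal transport and conflict hypergraphs (García Trillos et al., 2023; Dai et al., 2023; García Trillos & García Trillos, 2025). We use the hypergraph viewpoint.

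Without an attacker, representations for many tasks are studied by Dubois et al. (2021), Gopalan et al. (2022) and Hu et al. (2026). The last work relates the number of bits to the dual VC dimension of the task class. All our tasks concern a single $K$-valued label, so the large cost is due entirely to the attacker. We know of no earlier superlogarithmic lower bound in $1/\delta$ for this problem.

Our proofs borrow several ideas. The count of convex bodies and their local perturbation come from Dudley (1974) and Bronshtein (1976). Encoding linear systems in three-way constraints is in the spirit of De Loera & Onn (2006). Comparing random points along nearly orthogonal directions recalls self-correction (Blum et al., 1993) and the matchings of Fischer et al. (2002). The final information inequality is the standard argument for random access codes (Nayak, 1999).

## 3. Sufficient Statistics in the Presence of Adversarial Examples

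Let $(X,Y)$ take values in $\mathbb R^d\times[K]$. An attacker may replace $x$ by any point of the closed ball $B(x)$ of radius $\epsilon$ in a given norm. Logarithms are natural.

**Definition 1 (Task and adversarial risk).** *A task is a loss $\ell:\mathcal A\times[K]\to[0,1]$ on a finite action set, extended linearly to mixed actions. A predictor is a Borel map $f$ from $\mathbb R^d$ to mixed actions. Its adversarial risk and the optimal adversarial risk are*
$$R_\ell(f)=\mathbb E\sup_{x'\in B(X)}\ell(f(x'),Y),\qquad R_\ell^*=\inf_fR_\ell(f).$$

The supremum is universally measurable, so the expectation is defined (Frank & Niles-Weed, 2023).

An encoder $T$ is a Markov kernel $p(t|x)$ defined on all of $\mathbb R^d$. A decoder $g$ is a measurable map from features to mixed actions. Together they form the predictor $(g\circ T)(x)=\int g(t)\,p(dt|x)$. The attacker does not see the encoder's randomness, and $I(X;T)$ is measured on benign data.

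**Definition 2 (Robust sufficiency).** *An encoder $\delta$-serves a task $\ell$ if some decoder satisfies $R_\ell(g\circ T)\le R_\ell^*+\delta$. It is robustly $\delta$-sufficient if it $\delta$-serves every task.*

For $\epsilon=\delta=0$, this is the decision-theoretic form of ordinary sufficiency (Blackwell, 1953). The next proposition records three cases in which little information is needed. Parts (a) and (b) are elementary, and part (c) is a quantized form of the binary results cited above.

**Proposition 1.** *For every distribution and $\delta\in(0,1)$, there are deterministic encoders with the following properties.*

*(a) If $\epsilon=0$, one is robustly $\delta$-sufficient with $H(T)\le K\log(1+K/\delta)$.*

*(b) For any $\epsilon$ and any single task, one $\delta$-serves that task with $H(T)\le K\log(1+2/\delta)$.*

*(c) For any $\epsilon$ and $K=2$, one is robustly $\delta$-sufficient with $H(T)\le\log(2+6/\delta)$.*

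All proofs are in the supplementary material that follows the references.

## 4. The Information Cost of Robust Sufficiency

**Theorem 1.** *Fix $K\ge3$. There are $c,C,\delta_0>0$, depending only on $K$, such that the following hold for $0<\delta<\delta_0$.*

*(a) For every dimension, distribution, norm and radius, some deterministic robustly $\delta$-sufficient encoder satisfies*
$$H(T)\le\exp\big(C\delta^{-(K-1)/2}\big).$$

*(b) Let $1<p\le\infty$ and $\epsilon>0$. There are a dimension $d$, a finitely supported distribution in which $Y$ is a function of $X$, and a family $\mathcal L$ of at least $\exp(c\delta^{-(K-1)/2})$ tasks such that, under $\ell_p$ attacks of radius $\epsilon$, every encoder satisfies*
$$I(X;T)\ \ge\ \delta^2\cdot\#\{\ell\in\mathcal L:\ T\ \delta\text{-serves }\ell\}.\tag{1}$$

*Consequently, for these attacks,*
$$\sup_{d,\ (X,Y)}\ \ \inf_{T\text{ robustly }\delta\text{-sufficient}}I(X;T)=\exp\Big(\Theta\big(\delta^{-(K-1)/2}\big)\Big).$$

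The encoder in (a) stores a separate prediction for each task in a net of all tasks. Part (b) shows that this is optimal up to the constant in the exponent.

### 4.1. Consequences for IB

On the distribution in Theorem 1(b), the label is a minimal sufficient statistic, so every minimal sufficient statistic has $I(X;T)\le\log K$. However it is extended to perturbed inputs, it serves at most $\delta^{-2}\log K$ of the exponentially many tasks.

A similar conclusion holds for the objective $I(Y;T)-\beta I(X;T)$ with $\beta>0$. An encoder that scores at least as well as a constant encoder has $I(X;T)\le\beta^{-1}\log K$. By (1), it serves at most $\beta^{-1}\delta^{-2}\log K$ tasks. It can be robustly sufficient only if $\beta$ is exponentially small. Replacing up to half of the training distribution by adversarial examples changes this bound by at most a factor of two, because mutual information is concave in the input distribution.

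These conclusions concern optimal risk when the balls around different classes overlap. That differs from the oracle-based question of Anonymous (n.d.). By Proposition 1(b), compression for one fixed task also remains possible. What fails is the classical guarantee that one compressed representation is good for every decision about the label.

### 4.2. Proof Idea

We index tasks by sign vectors $s\in\{\pm1\}^m$. The signs are written as perturbations of height about $\delta$ on a curved part of the boundary of the set of attainable loss vectors. There is room for $m\asymp\delta^{-(K-1)/2}$ of them.

When balls of different classes intersect, the worst-case losses at their centers must satisfy an inequality. With three classes, these inequalities can express addition. We arrange the data so that the losses of every nearly optimal predictor approximately solve a prescribed linear system. The system reads $s$, amplifies it, and computes many random signed sums of its coordinates.

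Further intersections compare pairs of these sums and test whether $s$ belongs to a chosen subset of a code. They need no probability mass of their own, so we can include exponentially many. For *every* Boolean function $F$ on the code, this gives an input $x_F$ at which the prediction correlates with $F(s)$, on average over $F$. An encoder that sees $x_F$ before learning $s$ must keep information about each entry of the truth table of $F$.

## 5. Shared Encoders under the 0–1 Loss

The losses in Theorem 1 are designed for the proof. When $K$ is large, the same effect occurs for ordinary classification. A *grouping task* is given by a map $\pi:[K]\to\{1,2,3\}$, with loss $\ell_\pi(\alpha,y)=\mathbf 1[\alpha\ne\pi(y)]$. Such tasks arise when an encoder pretrained on fine labels is reused for coarse labels.

**Theorem 2.** *There are absolute constants $c,K_0>0$ such that the following hold for $K\ge K_0$, $\delta=c/\log^3K$, and $\ell_\infty$ attacks of any radius $\epsilon>0$.*

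*(a) For every distribution, some deterministic encoder $\delta$-serves all grouping tasks with $H(T)\le3^{K+1}\log(1+2/\delta)$.*

*(b) In some dimension there are a finitely supported distribution, in which $Y$ is a function of $X$, and a family $\mathcal L$ of at least $e^{(K-3)/128}$ grouping tasks such that every encoder satisfies*
$$I(X;T)\ \ge\ (\log K)^{-5}\cdot\#\{\ell\in\mathcal L:\ T\ \delta\text{-serves }\ell\}.$$

Without the attacker, $\log K$ nats solve all of these tasks perfectly on the same distribution.

## 6. Conclusion

Small sufficient statistics survive adversarial perturbations for two classes. From three classes on, their worst-case information cost is exponential in a power of $1/\delta$, and that power is $(K-1)/2$. Our hard distributions are constructed in very high dimension, and we make no claim that natural data attain these bounds. The results show that a general guarantee of robustness for compressed, reusable representations must restrict the data or the tasks. The cost in fixed dimension, under $\ell_1$ attacks, and for grouping tasks at constant tolerance is not determined here.

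## References

Alemi, A. A., Fischer, I., Dillon, J. V., and Murphy, K. Deep variational information bottleneck. arXiv:1612.00410, 2016.

Anonymous. Improving adversarial robustness: An information-theoretic perspective. Manuscript submitted to ICML, n.d.

Blackwell, D. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.

Blum, M., Luby, M., and Rubinfeld, R. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 1993.

Bronshtein, E. M. ε-entropy of convex sets and functions. *Siberian Math. J.*, 1976.

Bubeck, S. and Sellke, M. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.

Dai, S., et al. Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker. arXiv:2302.10722, 2023.

De Loera, J. A. and Onn, S. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.*, 2006.

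Dubois, Y., Bloem-Reddy, B., Ullrich, K., and Maddison, C. J. Lossy compression for lossless prediction. arXiv:2106.10800, 2021.

Dudley, R. M. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

Fauß, M., Zoubir, A. M., and Poor, H. V. Minimax robust detection: Classic results and recent advances. arXiv:2105.09836, 2021.

Fischer, E., Lehman, E., Newman, I., Raskhodnikova, S., Rubinfeld, R., and Samorodnitsky, A. Monotonicity testing over general poset domains. *STOC*, 2002.

Frank, N. S. and Niles-Weed, J. Existence and minimax theorems for adversarial surrogate risks in binary classification. arXiv:2206.09098, 2023.

García Trillos, C. A. and García Trillos, N. Lower bounds on adversarial robustness for multiclass classification with general loss functions. arXiv:2510.01969, 2025.

García Trillos, N., Jacobs, M., and Kim, J. The multimarginal optimal transport formulation of adversarial multiclass classification. *JMLR*, 2023.

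Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V., and Wieder, U. Omnipredictors. *ITCS*, 2022.

Hu, L., Jayant, A., Li, P., Okoroafor, P., and Shetty, A. Communication complexity of universal features. arXiv:2610.27402, 2026.

Huber, P. J. and Strassen, V. Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.*, 1973.

Korshunova, I., Stutz, D., Alemi, A. A., Wiles, O., and Gowal, S. A closer look at the adversarial robustness of information bottleneck models. Preprint, 2021.

Li, J. D. and Telgarsky, M. On achieving optimal adversarial test error. arXiv:2306.07544, 2023.

Nakkiran, P. Adversarial robustness may be at odds with simplicity. Preprint, 2019.

Nayak, A. Optimal lower bounds for quantum automata and random access codes. *FOCS*, 1999.

Pensia, A., Jog, V., and Loh, P.-L. Extracting robust and accurate features via a robust information bottleneck. *IEEE J. Sel. Areas Inf. Theory*, 2020.

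Tishby, N., Pereira, F. C., and Bialek, W. The information bottleneck method. arXiv:physics/0004057, 2000.

Wang, J., Jia, R., Friedland, G., Li, B., and Spanos, C. One bit matters: Understanding adversarial examples as the abuse of redundancy. arXiv:1810.09650, 2018.

Zhu, S., Zhang, X., and Evans, D. Learning adversarially robust representations via worst-case mutual information maximization. *ICML*, 2020.

---

# Supplementary Material

## A. Proofs of the Upper Bounds

**Proposition 1(a).** Round each posterior probability down to a multiple of $\delta/K$, and act optimally for the rounded vector. The discarded mass is at most $\delta$, which bounds the excess risk.

**Proposition 1(b).** Take a predictor $f$ within $\delta/2$ of optimal. Encode the cell containing $(\ell(f(x),y))_{y\in[K]}$ in a grid of mesh $\delta/2$. Decode to any mixed action whose loss vector lies in that cell.

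**Proposition 1(c).** For a Borel set $A$ and $t\in[0,1]$, put
$$r_t(A)=t\,P[Y=2,\ B(X)\cap A\ne\emptyset]+(1-t)\,P[Y=1,\ B(X)\not\subseteq A].$$
Let $n=\lceil6/\delta\rceil$. For $j\in[n]$, choose $A_j$ minimizing $r_{j/n}$ to within $n^{-2}$. Define $T=\sum_j\mathbf 1_{A_j}$ and $A_j'=\{T\ge j\}$.

A ball on which $\max T=k$ meets at least $k$ of the $A_j$. Among the $A_j'$, it meets exactly the first $k$, which have the smallest weights $j/n$. Likewise, a ball on which $\min T=k$ fails to be contained in at least $n-k$ of the $A_j$, and in exactly the last $n-k$ of the $A'_j$. Hence
$$\sum_jr_{j/n}(A_j')\le\sum_jr_{j/n}(A_j).$$
Each $A'_j$ is therefore within $1/n$ of optimal for $r_{j/n}$. Since $r_t(A)$ is 1-Lipschitz in $t$, the set $A'_{\lceil nt\rceil}$ is within $3/n$ of optimal for $r_t$, for all $t\in(0,1]$.

Now fix a task. Its undominated mixed loss vectors form a polygonal path with successive increments $\lambda_i(-(1-t_i),t_i)$, where $0<t_1<\dots<t_k<1$, $\lambda_i>0$ and $\sum_i\lambda_i\le2$. Every predictor is dominated by one that takes values on this path. Let $\sigma(x)\in[0,k]$ be its position, with each segment parametrized by a unit interval. The two losses are monotone in $\sigma$, so the layer-cake formula gives the risk as
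$$\text{constant}+\sum_{i=1}^k\lambda_i\int_{i-1}^ir_{t_i}(\{\sigma>y\})\,dy.$$
The decoder $\sigma=\#\{i:T\ge\lceil nt_i\rceil\}$ has $\{\sigma>y\}=A'_{\lceil nt_i\rceil}$ for $y\in(i-1,i)$. Its excess risk is at most $6/n\le\delta$. ∎

**Theorem 1(a).** We use the theorem of Bronshtein (1976): for $K\ge2$ and small $r$, the nonempty compact convex subsets of $[0,1]^K$ can be covered by $\exp(C_Kr^{-(K-1)/2})$ Hausdorff balls of radius $r$.

Associate with each task the convex hull of its loss vectors. Take $r=\delta/8$ and choose one representative task from each ball that contains such a hull. Concatenate the encoders of Proposition 1(b) for these representatives, at tolerance $\delta/2$.

Every task has a representative within Hausdorff distance $\delta/4$. An action of either task can be replaced by a mixed action of the other at an additional loss of at most $\delta/4$. The concatenated encoder therefore $\delta$-serves every task. Its entropy has the stated bound. ∎

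**Theorem 2(a).** There are $3^K$ grouping tasks, and a loss vector of each is determined by three numbers. Concatenate the corresponding encoders from the proof of Proposition 1(b). ∎

## B. From Linear Systems to Information

Fix $m\ge1$, a nonempty set $\mathcal S\subseteq\{\pm1\}^m$, and a power of two $\eta\le1/8$. Powers of two may have negative exponents. Put $\mathcal F=\{\pm1\}^{\mathcal S}$, and let $\mathbb E_F$ denote the uniform average over $\mathcal F$.

**Definition 3 (Planted system).** A planted system has finitely many real variables and the following data.

- **Equations.** There are finitely many equations $e$, with weights $\mu_e>0$ of total at most 6. A *linear equation* has the form $\pm v_1\pm\dots\pm v_r=b$, where $r\le7$, variables may repeat, and $b\in[-1,1]$ is a dyadic rational. An *input equation* has the form $v=\eta s_j$. Only input equations depend on $s$.
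- **Gates.** For each $F\in\mathcal F$ there are sets of variables $A_F,B_F$, an output variable $o_F$, and a relation $E_F\subseteq A_F\times B_F$. All the sets $A_F,B_F,\{o_F\}$ are mutually disjoint. The gate requires $a+b+o_F\ge0$ for $(a,b)\in E_F$.
- **Planted solutions.** For each $s\in\mathcal S$ there is an assignment $z_s$ satisfying all equations and gates, with $|z_s(o_F)|\le1/2$.

A variable $v$ *overflows* at $s$ if $|z_s(v)|>1/2$. An equation overflows if it contains such a variable. Let $\nu$ be the maximum over $s$ of the total weight of overflowing equations. We write $\operatorname{res}_e(w)$ for the difference between the two sides of $e$ under an assignment $w$.

**Definition 4 (Simulation).** A $C_0$-simulation of a planted system consists of a finitely supported distribution $P_0$ in which $Y$ is a function of $X$, tasks $(\ell_s)_{s\in\mathcal S}$, points $(x_F)_{F\in\mathcal F}$, and functions $\psi_s$ from the actions of $\ell_s$ to $[-C_0,C_0]$, extended linearly.

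We require the following for all $s$ and all $\delta>0$. If $R_{\ell_s}(f)\le R^*_{\ell_s}+\delta$ under $P_0$, then there are an assignment $w$ with values in $[-C_0,C_0]$ and numbers $\tau_F\ge0$ such that
$$\sum_e\mu_e|\operatorname{res}_e(w)|+\mathbb E_F\tau_F\le C_0(\delta+\nu),\tag{S1}$$
$$w(a)+w(b)+w(o_F)\ge-\tau_F\quad\text{for all }F\text{ and }(a,b)\in E_F,\tag{S2}$$
$$|\psi_s(f(x_F))-w(o_F)|\le\tau_F\quad\text{for all }F.\tag{S3}$$

This section builds one system whose simulations force large mutual information. Sections C–E construct the simulations.

**Lemma 1.** *For each $C_0\ge1$ there is $c_0>0$ with the following property. Let $\eta\le\theta\le1/8$ be powers of two, and suppose that $m\ge1$ and $\delta>0$ satisfy*
$$\delta+e^{-1/(32\theta^2)}\le c_0\min\Big\{\eta,\frac{\theta^2}{\log^2(2m)}\Big\},\qquad e^{-m}\le c_0\theta.\tag{2}$$
*Then there is a planted system with $|\mathcal S|\ge e^{m/128}$ such that any $C_0$-simulation of it yields a finitely supported distribution, with $Y$ a function of $X$, on which every encoder satisfies*
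$$I(X;T)\ge c_0\delta\theta^2\cdot\#\{s:\ T\ \delta\text{-serves }\ell_s\}.$$

*Proof.* In this proof, $C$ denotes constants depending only on $C_0$.

**Step 1: the system.** By Hoeffding's inequality, at most an $e^{-m/128}$ fraction of the cube has inner product greater than $m/8$ with a given sign vector. Greedy selection gives $\mathcal S$ with $|\mathcal S|\ge e^{m/128}$ and $\langle s,s'\rangle\le m/8$ for distinct $s,s'\in\mathcal S$.

Put
$$J=\log_2(\theta/\eta),\qquad D=\lceil\log_2(280m)\rceil,\qquad\zeta=2^{-D},\qquad\Omega=[m]\times\{\pm1\}.$$
For a word $\omega\in\Omega^{4^l}$ with $l\ge1$, write $\omega^1,\dots,\omega^4$ for its four consecutive quarters. The equations are listed below. The weight of each family is spread uniformly over its index set.

| Family | Index set | Total weight |
|---|---|---|
| $u_{j,0}=\eta s_j$ | $j\in[m]$ | $1$ |
| $u_{j,l}=2u_{j,l-1}$, for each $1\le l\le J$ | $j\in[m]$ | $2^{-l}$ |
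| $y_{(j,\sigma)}=\sigma u_{j,J}$ | $(j,\sigma)\in\Omega$ | $1/(D+1)$ |
| $2y_\omega=y_{\omega^1}+\dots+y_{\omega^4}$, for each $1\le l\le D$ | $\omega\in\Omega^{4^l}$ | $1/(D+1)$ |
| $a_{F,\omega}+y_\omega=3\theta/2$ | $\mathcal F\times\Omega^{4^D}$ | $1$ |
| $b_{F,\omega}=y_\omega$ | $\mathcal F\times\Omega^{4^D}$ | $1$ |
| $o_F+o_{-F}=0$ | $\mathcal F$ | $1$ |

Set $z_s(o_F)=\theta F(s)$. The equations determine all other planted values. In particular, for $\omega=((j_i,\sigma_i))_{i\le4^l}$,
$$z_s(y_\omega)=\theta2^{-l}\sum_i\sigma_is_{j_i}.$$
Let $A_F=\{a_{F,\omega}\}_\omega$ and $B_F=\{b_{F,\omega}\}_\omega$. Put $(a_{F,\omega},b_{F,\omega'})$ in $E_F$ exactly when
$$z_{s'}(y_\omega)-z_{s'}(y_{\omega'})\le\tfrac32\theta+\theta F(s')\quad\text{for all }s'\in\mathcal S.\tag{3}$$
Every planted solution then satisfies every gate.

An equation can overflow only if it contains some $y_\omega$ with $|z_s(y_\omega)|>1/4$. For a uniform word of any layer, Hoeffding's inequality bounds the probability of this by $2e^{-1/(32\theta^2)}$. Thus $\nu\le14e^{-1/(32\theta^2)}$.

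For Steps 2–4, fix $s$ and a predictor $f$ with excess risk at most $3\delta$ for $\ell_s$ under $P_0$. Take $w$ and $\tau_F$ from Definition 4, and put $\Delta=C_0(3\delta+\nu)$. For small $c_0$ we have $\Delta\le1$.

**Step 2: the signal reaches the last layer.** The error in $w(u_{j,J})$ is the sum of the residuals along its chain, the $l$th multiplied by $2^{J-l}$. By (S1),
$$\frac1m\sum_j|w(u_{j,J})-\theta s_j|\le\frac{\theta\Delta}{\eta}.\tag{4}$$
Let $r_l(\omega)$ be the residual of the equation defining $y_\omega$ in layer $l$. Expectations and norms in $\omega$ refer to the uniform distribution. We have $|r_l|\le C$ and $\sum_l\mathbb E|r_l|\le(D+1)\Delta$. By Cauchy–Schwarz,
$$\sum_{l=0}^D\|r_l\|_2\le CD\sqrt\Delta.\tag{5}$$

On words of length $n=4^l\le\zeta^{-2}$, consider the product densities $\pi_\pm(\omega)=\prod_i(1\pm\zeta\sigma_is_{j_i})$. They satisfy
$$\|\pi_\pm\|_2^2\le e,\qquad\|\pi_+-\pi_-\|_2^2=2(1+\zeta^2)^n-2(1-\zeta^2)^n\le6n\zeta^2.$$
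Define $d_l=\mathbb E[(\pi_+-\pi_-)\,w(y_\omega)]$ in layer $l$. The product structure gives
$$2d_l=4d_{l-1}+\mathbb E[(\pi_+-\pi_-)r_l],$$
and hence
$$\frac{d_l}{\zeta2^l}\ge\frac{d_{l-1}}{\zeta2^{l-1}}-2\|r_l\|_2.$$
By (4),
$$d_0/\zeta=2\,\mathbb E[\sigma s_j\,w(y_{(j,\sigma)})]\ge2\theta-2\theta\Delta/\eta-2\|r_0\|_2.$$
Since $\zeta2^D=1$, summing and using (5) yields
$$d_D\ge2\theta-2\theta\Delta/\eta-CD\sqrt\Delta.\tag{6}$$

**Step 3: a coupling that satisfies (3).** Construct words $\omega,\omega'$ of length $4^D=\zeta^{-2}$, independently at each position. Choose a common uniform index $j_i$. With probability $\zeta$, mark the position and set $\sigma_i=s_{j_i}$ and $\sigma_i'=-s_{j_i}$. Otherwise use a common uniform sign. The two words have densities $\pi_+$ and $\pi_-$.

For $s'\in\mathcal S$,
$$z_{s'}(y_\omega)-z_{s'}(y_{\omega'})=2\theta\zeta\sum_i\xi_i,\qquad\xi_i=\mathbf 1[i\text{ is marked}]\,s_{j_i}s'_{j_i}.$$
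This difference has mean $2\theta\langle s,s'\rangle/m$. The $\xi_i$ are independent, their variances sum to at most $1/\zeta$, and $|\xi_i-\mathbb E\xi_i|\le2$. Bernstein's inequality gives
$$P\Big[\sum_i(\xi_i-\mathbb E\xi_i)>\frac1{8\zeta}\Big]\le e^{-1/(140\zeta)}\le e^{-2m}.$$
Take a union bound over the at most $2^m$ choices of $s'$. With probability at least $1-e^{-m}$, the difference is at most $9\theta/4$ for $s'=s$ and at most $\theta/2$ for all $s'\ne s$. On this event, (3) holds for every $F$ with $F(s)=1$.

**Step 4: the output correlates with $F(s)$.** For $F(s)=1$, apply (S2) to the coupled pair and take expectations. The exceptional event costs at most $Ce^{-m}$. Let $r^a_F(\omega)$ and $r^b_F(\omega)$ be the residuals of the equations defining $a_{F,\omega}$ and $b_{F,\omega}$. Then
$$w(o_F)\ge d_D-\tfrac32\theta-\mathbb E[\pi_+|r_F^a|]-\mathbb E[\pi_-|r_F^b|]-\tau_F-Ce^{-m}.$$
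Average over the half of $\mathcal F$ on which $F(s)=1$. The residuals are bounded, so (S1) and Cauchy–Schwarz bound the two residual terms by $C\sqrt\Delta$.

The last family of equations gives $\mathbb E_F|w(o_F)+w(o_{-F})|\le\Delta$. Therefore
$$\mathbb E_F[F(s)w(o_F)]\ge\mathbb E_F[w(o_F)\mid F(s)=1]-\Delta.$$
Combining these bounds with (6) and (S3), we obtain
$$\mathbb E_F\big[F(s)\,\psi_s(f(x_F))\big]\ge\frac\theta2-C\Big(\frac{\theta\Delta}\eta+D\sqrt\Delta+e^{-m}\Big)\ge\frac\theta4.\tag{7}$$
The last inequality follows from (2) and $D\le C\log(2m)$ when $c_0$ is small.

**Step 5: mutual information.** Let $F$ be uniform, and let $Z$ be an independent Bernoulli variable with mean $\delta$. If $Z=0$, draw $(X,Y)$ from $P_0$. If $Z=1$, set $X=x_F$. Give this point its $P_0$-label if it has one, and label 1 otherwise. This defines the required distribution.

Every risk differs from its value under $P_0$ by at most $\delta$. So if $T$ $\delta$-serves $\ell_s$ with decoder $g$, then $f=g\circ T$ satisfies (7).

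Condition on $Z=1$. The function $F(s)\psi_s(g(T))$ is bounded by $C_0$. It has mean at least $\theta/4$ under the joint law of $(F(s),T)$, and mean zero under the product of the marginals. Pinsker's inequality gives
$$I(F(s);T\mid Z=1)\ge\frac{\theta^2}{32C_0^2}.$$
Finally, $(Z,F)-X-T$ is a Markov chain, and the bits $F(s)$ are independent. Hence
$$I(X;T)\ge\delta\,I(F;T\mid Z=1)\ge\delta\sum_{s\in\mathcal S}I(F(s);T\mid Z=1).$$
This proves the lemma. ∎

## C. Two Tools for Simulation

A finite list of equations $e_i$, with relative weights $\lambda_i>0$, *implements* an equation $e$ if three conditions hold:

- $\sum_i\lambda_i\le C$;
- $|\operatorname{res}_e|\le C\sum_i\lambda_i|\operatorname{res}_{e_i}|$ for every real assignment;
- every solution of $e$ in $[-1,1]$ extends to a solution of the list in $[-1,1]$.

The list may use new variables, which are private to $e$. When we replace $e$ by the list, $e_i$ receives weight $\mu_e\lambda_i$. Implementations can be composed a bounded number of times.

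**Lemma 2.** *Every linear equation is implemented, with an absolute constant, by* basic equations *of the forms $x+y+z=0$ and $x=1$. The same holds for $v=\eta y$ when $\eta\le1$ is a power of two.*

*Proof.* The equations $x+x+x=0$, $x+y+0=0$ and $x+y+y=0$ produce zero, negation and the map $x\mapsto-x/2$. Then $(-x/2)+(-y/2)+z=0$ produces the midpoint of $x$ and $y$. Each operation preserves $[-1,1]$ and has error at most a constant times the sum of its absolute residuals.

A dyadic $b\in(-1,1)$ equals $\sum_{l=1}^L2^{-l}b_l$ with $b_l\in\{0,\pm1\}$. Use the chain $x_L=0$, $x_{l-1}=(b_l+x_l)/2$, and give the equations of step $l$ relative weight $2^{-l}$. An error at step $l$ reaches $x_0$ multiplied by $O(2^{-l})$, so this implements $x_0=b$. The same chain with all $b_l=0$ and $x_L=y$ implements $x_0=2^{-L}y$.

For a general linear equation, pad its signed terms and $-b$ with zeros to obtain eight terms. Average them using seven midpoints, and set the result to zero. ∎

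**Lemma 3.** *Let $G$ be a finite graph, $K\ge3$, $1<p\le\infty$ and $\epsilon>0$. The vertices can be mapped to distinct points of some $\ell_p^d$ so that the $\epsilon$-balls of any $K$ distinct vertices have a common point exactly when those vertices form a clique. For $p=\infty$, this holds for vertex sets of all sizes simultaneously.*

*Proof.* By scaling, it suffices to find one radius that works.

For $p=\infty$, give adjacent vertices distance 1 and other distinct vertices distance 2. The map $v\mapsto(\operatorname{dist}(v,v'))_{v'}$ is an isometry into $\ell_\infty$. Take $\epsilon=1/2$. Axis-parallel boxes have a common point exactly when they intersect pairwise.

For $p<\infty$, use one coordinate for each edge, equal to 1 at its endpoints and 0 elsewhere. Add private coordinates, at least one per vertex, until every point has exactly $N$ ones. Put
$$\Lambda_k=\min_t\big(k|1-t|^p+(K-k)|t|^p\big).$$
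Since $p>1$, the minimizer for $k=1$ is positive. Substituting it in the expression for $k=2$ gives $\Lambda_2<2\Lambda_1$.

If the vertices $v_1,\dots,v_K$ span $k$ edges, then
$$\min_x\sum_i\|x-x_{v_i}\|_p^p=(KN-2k)\Lambda_1+k\Lambda_2,$$
which strictly decreases in $k$. Let $K\epsilon^p$ be its value at $k=\binom K2$. For a clique, the minimizer is equidistant from the $K$ points, so it lies in all their balls. For a non-clique, the minimum exceeds $K\epsilon^p$, so no common point exists. ∎

## D. Proof of Theorem 1(b)

**Lemma 4.** *For $K\ge3$ there are $C_0\ge1$ and a power of two $\eta_0\le1/8$, depending only on $K$, with the following property. For every power of two $n\ge1$, every planted system with $m=n^{K-1}$ and $\eta=\eta_0/n^2$ has a $C_0$-simulation with $K$ labels, for any $1<p\le\infty$ and $\epsilon>0$.*

*Proof.* In this proof, $C$ denotes constants depending only on $K$.

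**Step 1: profiles and constants.** A *profile* is a probability vector in $\mathbb R^K$ with positive entries. We fix finitely many, of three kinds.

- The *reading profile* $q^*$ has all entries less than $1/2$ and different from $1/K$.
- The *sum profiles* are the uniform vector and, for each $i\ne k$, the vector with $q_i=q_i^*$, $q_k=1/K$ and all remaining entries equal. None of them equals $q^*$.
- For each sum profile $q'$, each $i\in[K]$ and each $b\in\{0,1\}$, choose a *pin profile* $q$ of type $(i,b)$ with $q_i=q_i'$. Since $K\ge3$, these can be chosen distinct from one another and from all the profiles above.

Let $q_{\min}$ be the smallest entry of any profile. Choose $\kappa\in(0,1]$ with $\mathrm{KL}(q\|q')\ge\kappa$ for all distinct profiles. Put $M=(1+\log K)/q_{\min}$. Choose powers of two $\gamma\le\kappa/(4KM)$ and $K'\ge2K$, and set $\eta_0=\gamma/(2K')^2$.

For a small $\rho>0$, to be fixed in Step 3, define the coordinatewise increasing affine bijection
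$$U_q(w)_i=\log(1/q_i)+\rho w_i/q_i.$$

**Step 2: reading the signs.** Identify $[m]$ with the grid $\{1,\dots,n\}^{K-1}/(nK')$. For a grid point $t$, put
$$\Phi(t)=-\sum_{i<K}t_i+\frac\gamma2\|t\|_2^2,$$
$$L_t(w)=\sum_{i<K}(1-\gamma t_i)(w_i-t_i)+w_K-\Phi(t)-\eta s_t.$$
The number $\Phi(t)$ is dyadic and lies in $[-1/2,0]$. Let $w^t=(t,\Phi(t)+\eta s_t)\in[-1,1]^K$. Distinct grid points are at distance at least $1/(nK')$, so
$$L_t(w^{t'})=\frac\gamma2\|t-t'\|_2^2+\eta(s_{t'}-s_t)\ge0,\tag{8}$$
with equality for $t'=t$.

The input equation $v=\eta s_t$ is implemented by the *reading equation* $L_t(y_1,\dots,y_K)=0$, together with $y_i=t_i$ for $i<K$ and $y_K-v=\Phi(t)$. Make this replacement and then apply Lemma 2. All equations are now basic or reading equations, and their total weight is at most $C$.

**Step 3: the tasks.** Write $\mathbf e_i$ for the unit vectors. Let $\mathcal C_s$ be the convex hull of the following generators:

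- $U_q(w)$, for each sum profile $q$ and all $w\in[-1,1]^K$ with $\sum_kw_k\ge0$;
- $U_q(b\mathbf e_i)$, for each pin profile $q$ of type $(i,b)$;
- $U_{q^*}(w^t)$, for each grid point $t$;
- $M\mathbf e_i$, for each $i\in[K]$.

For small $\rho$, this is a polytope in $[0,M]^K$. The actions of $\ell_s$ are its vertices, and $\ell_s(U,i)=U_i/M$.

Define the *slack* to be $L(w)=\sum_kw_k$ for a sum profile and $L(w)=\sum_kw_k-b$ for a pin profile. The reading profile has the slacks $L_t$. We claim that if $U_q(w)$ is coordinatewise at least some point of $\mathcal C_s$, then
$$L(w)\ge0,\qquad\text{and for a pin profile of type }(i,b),\quad L(w)\ge\gamma|w_i-b|.\tag{9}$$

After splitting the absolute value, each claimed inequality has the form $\sum_k(1+c_k)w_k\ge b'$, with $|c_k|\le\gamma<1$ and $|b'|\le2$. Its coefficients are positive, so it suffices to check the generators.

For generators belonging to $q$, the inequality is immediate or follows from (8). Let $U$ be any other generator and put $w=U_q^{-1}(U)$. Then $|w_k|\le M/\rho$ and
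$$\rho\sum_kw_k=\langle q,U\rangle-H(q).$$
If $U$ belongs to another profile $q'$, the right side is at least $\mathrm{KL}(q\|q')-\rho/q_{\min}$. If $U=M\mathbf e_i$, it is at least 1. Thus, for $\rho\le\kappa q_{\min}/8$,
$$\sum_k(1+c_k)w_k\ge\frac{\kappa/2-\gamma KM}{\rho}\ge\frac\kappa{4\rho}\ge2.$$
This proves (9), with $\rho$ depending only on $K$.

**Step 4: the data points.** We build a weighted hypergraph that does not depend on $s$. Each vertex $v$ has a label and a *share* $q_v$. Each edge has one vertex of every label, and its shares form a profile. We use three operations.

- To *pin* a vertex of label $i$ to $b$, attach an edge with $K-1$ new vertices and a matching pin profile of type $(i,b)$.
- To form a *sum edge* on two or three vertices of distinct labels, add new vertices for the missing labels. Divide the remaining share equally among them, and pin each to 0.
- To *copy* a vertex $v$ of share $1/K$, create $v'$ and $v''$ and form sum edges on $\{v,v'\}$ and $\{v',v''\}$. The copy $v''$ has a prescribed label $i$ and a prescribed share, either $1/K$ or $q_i^*$. The vertex $v'$ has share $1/K$ and a label different from those of $v$ and $v''$.

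Each variable is represented by a *hub* vertex of share $1/K$. Hubs of variables in $B_F$ have label 2, output hubs have label 3, and all other hubs have label 1.

Each equation receives a *central edge* on fresh copies of its hubs. For $x+y+z=0$, this is a sum edge on copies with labels $1,2,3$ and share $1/K$. For $x=1$, it is a pin to 1 on a copy of share $1/K$. For a reading equation, it consists of $K$ copies with profile $q^*$ and has slack $L_t$. At most $C$ edges are created for an equation, and each receives the weight of that equation.

For a gate $F$, create $K-3$ vertices with labels $4,\dots,K$ and share $1/K$, and pin them to 0. For each $(a,b)\in E_F$, add an edge of weight zero consisting of $a,b,o_F$ and these vertices. Also create a *probe edge*: a sum edge on $o_F$ and a new vertex of label 1 and share $1/K$. The probe edge and all pins created for $F$ have weight $1/|\mathcal F|$.

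Join two vertices in a graph $G$ if they share an edge. We check that every $K$-clique of $G$ is an edge of the hypergraph. Call each positive-weight edge a *block*, and also call the union of the zero-weight edges of one gate a block. If the central edges are removed, the vertex–block incidence graph is a forest. Every cycle therefore passes through a central edge and two of its copy paths, and so contains at least five blocks. In particular, there are no cycles with two or three blocks, which implies that each clique lies in one block. A $K$-clique in a gate block contains adjacent vertices $a\in A_F$ and $b\in B_F$. Then $(a,b)\in E_F$, and the clique is the corresponding edge.

Embed $G$ by Lemma 3, obtaining points $x_v$. The balls of $K$ distinct vertices now meet exactly when those vertices form an edge. Let $x_F$ be a common point of the balls of the probe edge of $F$.

**Step 5: risk equals weighted slack.** Write $L_e$ and $\mu_e$ for the slack and weight of an edge. Let $c_{e,v}>0$ be the coefficient of $w_v$ in $L_e$; it does not depend on $s$. Let $P_0$ give the labeled point $x_v$ the mass
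$$\frac{q_v}{Q}\sum_{e\ni v}\mu_ec_{e,v},$$
where $Q\le C$ is the normalizing constant.

For a predictor $f$, let $U_v$ be $M$ times its worst-case loss at the labeled point $x_v$, and put $w_v=q_v(U_v+\log q_v)/\rho$. Then $|w_v|\le M/\rho$. The balls of each edge have a common point, so (9) holds on every edge. By the choice of masses,
$$\sum_e\mu_eL_e(w)=\frac{QM}\rho R_{\ell_s}(f)+k_s,\tag{10}$$
where $k_s$ does not depend on $f$.

**Step 6: a predictor with small slack.** Fix $s$. *Abandon* the hubs of overflowing variables and all vertices introduced for overflowing equations of the original system. Extend $z_s$ through the implementations of the other equations.

Assign values to the remaining vertices as follows. A copy has the value of its hub. The middle vertex of a copy path has the opposite value, as does the partner of $o_F$ in a probe edge. All other added vertices have value 0. These values $z_v$ lie in $[-1,1]$.

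Set $U_v^\circ=\log(1/q_v)+\rho z_v/q_v$, and set $U_v^\circ=M$ at abandoned vertices. On an edge with no abandoned vertex, $(U_v^\circ)_v$ belongs to $\mathcal C_s$, and the slack is zero if the edge has positive weight. The remaining edges have total weight at most $C\nu$ and slack at most $C$.

We now realize these losses. Given $x$, consider the non-abandoned vertices whose balls contain $x$. If some label $i$ is missing among them, play $M\mathbf e_i$. Otherwise choose, for each label, such a vertex with the least $U_v^\circ$. The chosen vertices form an edge, and we play a mixed action with scaled loss vector $(U_v^\circ)_v$.

This rule is Borel, and its worst-case loss at each $v$ is at most $U_v^\circ/M$. Its weighted slack is therefore at most $C\nu$.

**Step 7: verification.** By (10) and Step 6, every predictor with excess risk at most $\delta$ satisfies
$$\sum_e\mu_eL_e(w)\le C(\delta+\nu),\tag{11}$$
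and all terms are nonnegative. Assign to each variable the value $w_v$ of its hub.

By (9), the error at a pinned vertex is at most the slack of its pin divided by $\gamma$. Hence the difference between a copy and its hub is at most $C$ times the sum of the slacks created for that copy. The absolute residual of each basic or reading equation is then at most $C$ times the sum of the slacks of its edges. The implementation inequalities transfer this bound to the original equations.

Let $\tau_F$ be the slack of the probe edge plus $\sum|w_v|$ over the $K-3$ added vertices of the gate. Then (11) gives (S1), and the zero-weight edges give (S2).

Finally, let $q$ be the uniform profile and put $\psi_s(U)=U_q^{-1}(U)_3$. Let $\hat w$ be the image under $U_q^{-1}$ of the scaled loss vector of $f(x_F)$. On the probe edge, $\hat w\le w$ coordinatewise, and $\sum_i\hat w_i\ge0$ by (9). Thus
$$0\le w(o_F)-\hat w_3\le\sum_i(w_i-\hat w_i)\le\tau_F,$$
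which is (S3). ∎

**Proof of Theorem 1(b).** Take $C_0,\eta_0$ from Lemma 4 and $c_0$ from Lemma 1. Let $n$ be the largest power of two with $c_0\eta_0/n^2\ge2\delta$. Then
$$\eta=\eta_0/n^2=\Theta(\delta),\qquad m=n^{K-1}=\Theta(\delta^{-(K-1)/2}).$$
Choose a power of two $\theta\in[\delta^{1/4},2\delta^{1/4})$. For small $\delta$, we have $\eta\le\theta\le1/8$, condition (2) holds, and $c_0\delta\theta^2\ge\delta^2$. Lemmas 1 and 4 give (1) for a family of at least $e^{m/128}$ tasks.

A robustly $\delta$-sufficient encoder serves all of them, so $I(X;T)\ge\delta^2e^{m/128}$. Together with part (a), this gives the last assertion of the theorem. ∎

## E. Proof of Theorem 2(b)

**Lemma 5.** *There is an absolute constant $C_0\ge1$ such that every planted system has a $C_0$-simulation by grouping tasks on $K=m+3$ labels, under $\ell_\infty$ attacks of any radius $\epsilon>0$.*

*Proof.* The grouping $\pi_s$ fixes the labels $1,2,3$. It sends label $3+j$ to group 1 if $s_j=1$, and to group 2 if $s_j=-1$.

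For a predictor $f$, let $c_v$ be its *accuracy* at a labeled point $v$, meaning one minus its worst-case loss there. We represent a value $z$ by the accuracy $(1-z)/3$, and accordingly put $w_v=1-3c_v$.

**Equations.** Replace each input equation $v=\eta s_j$ by
$$x=-\frac{1+3s_j}2,\qquad x+x'+x'=0,\qquad3y-4x'=-1,\qquad v=\eta y.$$
Call the first of these a *raw equation*; it says that $c_x=(1+s_j)/2$. The solution has $x'\in\{1,-1/2\}$ and $y=s_j$. Apply Lemma 2 to the last two equations and to all original linear equations. Only basic and raw equations remain. The conditions for an implementation hold, except that $x$ may equal $-2$. This value corresponds to the valid accuracy 1.

**Hypergraph.** Label the hubs as in Lemma 4. A copy of $v$ is now the endpoint of a path of two edges $\{v,v'\}$ and $\{v',v''\}$, with labels in $\{1,2,3\}$ that differ within each edge. If $v$ has planted accuracy $c$, then $v'$ and $v''$ have planted accuracies $1-c$ and $c$. We add the following edges.

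- For $x+y+z=0$, add an edge on three fresh copies with labels $1,2,3$.
- For $x=1$, take a fresh copy $v$ of label 1 and a new vertex $\bar v$ of label 2. Add the edges $\{v,\bar v\}$ and $\{\bar v\}$.
- For a raw equation, take a fresh copy $v$ of label 1 and a new vertex $\bar v$ of label $3+j$. Add the *raw edge* $\{v,\bar v\}$.
- For a gate, add the zero-weight edges $\{a,b,o_F\}$ for $(a,b)\in E_F$. Also add a probe edge of weight $1/|\mathcal F|$, joining $o_F$ to a new vertex of label 1 with complementary planted accuracy.

Each $\bar v$ has planted accuracy 1. Edges created for an equation receive its weight.

The block argument of Lemma 4 shows that every clique with at least two vertices lies in an edge. Embed the graph in $\ell_\infty$ by Lemma 3, and let $x_F$ be a common point of the balls of the probe edge.

**Slacks.** The vertices of a non-raw edge belong to distinct groups, and their balls meet. Hence its slack $L_e=1-\sum_{v\in e}c_v$ is nonnegative. For a raw edge, define
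$$L_e=\frac{5+s_j}2-c_v-2c_{\bar v}.$$
If $s_j=1$, then $L_e\ge1-c_v$. If $s_j=-1$, the two vertices belong to different groups, so $c_v+c_{\bar v}\le1$ and $L_e\ge c_v$. In both cases,
$$L_e\ge\Big|c_v-\frac{1+s_j}2\Big|.$$
It follows that the absolute residual of each basic or raw equation is at most $C$ times the sum of the slacks of its edges.

Give $v$ mass proportional to $\sum_e\mu_e\,|\text{coefficient of }c_v\text{ in }L_e|$. These masses do not depend on $s$, and their normalizing constant $Q$ is at most $C$. Then
$$\sum_e\mu_eL_e=Q\,R_{\ell_s}(f)+k_s,$$
with $k_s$ independent of $f$.

**A predictor with small slack.** Abandon vertices as in Lemma 4, and give them planted accuracy 0. Positive-weight edges with no abandoned vertex have zero slack, and the remaining positive-weight edges have total weight at most $C\nu$.

On every edge the planted accuracies sum to at most 1, except on raw edges with $s_j=1$, where both vertices belong to group 1. For edges with no abandoned vertex, this follows from the equations and gates. An edge created for an overflowing equation has at most one non-abandoned vertex. A gate edge with an abandoned vertex has at most two others, each with $|z|\le1/2$ and hence accuracy at most $1/2$.

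Whenever two or more balls contain a given input, their vertices lie in one edge. Some mixed action therefore meets all their planted accuracies. This defines a Borel predictor with weighted slack at most $C\nu$, so (11) holds for every predictor with excess risk at most $\delta$.

**Verification.** Let $\tau_F$ be three times the slack of the probe edge. Then (S1) follows from (11) and the implementation inequalities. On a gate edge, $\sum c_v\le1$ is the same as $\sum w_v\ge0$, which gives (S2). At $x_F$, the probability of action 3 lies between $c_{o_F}$ and $c_{o_F}+\tau_F/3$. Thus (S3) holds with $\psi_s(\alpha)=1-3\cdot\mathbf 1[\alpha=3]$. ∎

**Proof of Theorem 2(b).** Take $C_0$ from Lemma 5 and $c_0$ from Lemma 1. Put $m=K-3$ and $\delta=c_0/(8\log^3K)$. Let $\eta=\theta$ be a power of two in $[(\log K)^{-1/2},\,2(\log K)^{-1/2})$. Then $e^{-1/(32\theta^2)}\le K^{-1/128}$.

For large $K$, we have $\theta\le1/8$, condition (2) holds, and $c_0\delta\theta^2\ge(\log K)^{-5}$. Lemmas 1 and 5 give the result. ∎
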